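# The order of localised approximation by neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neurons a network with one hidden layer needs for localised approximation of the unit ball of $W^{1,p}([-1,1]^s)$ to accuracy $1/n$. For arbitrary activation functions of $d<s$ variables, the exact order is $n^{2s-d}$ when $1\le p\le2$ and $n^s$ when $p=\infty$. For $d=1$ we find the exact order for every $p$. The usual smooth activation functions attain these orders when $p\ge2$, and attain them up to a factor $n^\delta$ when $p<2$.

## 1. Introduction

A spline approximation of accuracy $1/n$ has about $n^s$ terms, and a target whose support has diameter $\Delta$ uses only a fraction of order $\Delta^s+n^{-s}$ of them. Chui, Li and Mhaskar [2, 3] asked how large a network with one hidden layer must be if it is to economise in the same way. They gave a lower bound of order $n^s\log n$ and stated an upper bound of order $n^{s+\delta}$ for every $\delta>0$. Hahm and Hong [7] stated both bounds for activation functions of $d$ variables and all $1\le p\le\infty$. We know of no later improvement of these bounds.

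Neighbouring questions are better understood. Without localisation, $N$ arbitrary $d$-variate ridge functions give an error of exact order $N^{-1/(s-d)}$; this is due to Maiorov [9] for $d=1$, $p=2$, and to Geuchen, Salanevich, Schavemaker and Voigtlaender [5] in general. Oskolkov [12] and Konovalov, Leviatan and Maiorov [8] showed that, in $L^2$, univariate ridge functions approximate radial functions essentially no better than polynomials do. This is the forerunner of our Lemma 4.6. On unbounded domains there are qualitative results, negative in $L^p$ [15] and positive in the uniform norm [14].

In this paper we show that, for $d<s$, localisation costs a power of $n$ when $p<\infty$ and only a constant factor when $p=\infty$. In the original setting $d=p=1$, the lower bound rises from $n^s\log n$ to $n^{2s-1}$, and this is sharp. It follows that the upper bound $n^{s+\delta}$ in [7] cannot hold when $d<s$ and $p<\infty$. For $p=\infty$ we improve it to $n^s$ for all the examples of activation functions listed there.

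Our upper bounds combine the Radon transform, a standard tool in this subject (see [10]), with the sampling method of Maurey and Barron [1]. To avoid a logarithm in the uniform norm we use repeated truncation, in the manner of de Leeuw, Kahane and Katznelson [4].

## 2. Preliminaries

Throughout, $1\le d<s$, $k:=s-d$, $Q:=[-1,1]^s$, and $B_r$ is the closed ball of radius $r$ about $0$. Positive constants $c,C$ may depend on $s,d,p$, on the activation function, and on auxiliary exponents such as $\delta$. Norms without a domain are taken over the whole space.

Let $V^p$ be the set of $f\in W^{1,p}(Q)$ with
$$\|f\|_{L^p(Q)}+\sum_{i=1}^s\|\partial_if\|_{L^p(Q)}\le1 .$$
This is the norm used in [7, Lemma 4.4]. We write $\Delta(f)$ for the diameter of the essential support of $f$, and
$$\Lambda(f,n,t):=(\Delta(f)^s+n^{-s})\,t .$$

A *ridge function* is a locally integrable function on $\mathbb R^s$ of the form $g(Ax)$, where $A$ is a $d\times s$ matrix. A *$\phi$-network* with $N$ neurons is a sum $\sum_{j=1}^Na_j\phi(A_jx+b_j)$. For $N\geq0$, let $\varepsilon_{N,p}(f)$ be the distance in $L^p(Q)$ from $f$ to the sums of at most $N$ ridge functions. Let $E_{\phi;N,p}(f)$ be the distance to the $\phi$-networks with at most $N$ neurons. The empty sum is $0$.

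We call a continuous $\phi:\mathbb R^d\to\mathbb R$ *admissible* if, for every integer $m>d$, some finite $\phi$-network $\psi$ on $\mathbb R^d$ is Lipschitz and satisfies
$$\int\psi\ne0,\qquad |D^\alpha\psi(y)|\le C_m(1+|y|)^{-m}\tag{2.1}$$
for $|\alpha|\le1$. We call $\phi$ *smoothly admissible* if $\psi$ can be taken in $C^m$ with (2.1) for all $|\alpha|\le m$.

Put $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. Fix a smooth function $\chi$ of $|\xi|$, used in every dimension, with $0\le\chi\le1$, $\chi=1$ on $B_1$ and $\chi=0$ outside $B_2$. Define $\kappa$ and $S_j$ by
$$\hat\kappa=\chi,\qquad \widehat{S_ju}(\xi)=\chi(2^{-j}\xi)\hat u(\xi).$$
The convolution operators $S_j$ are uniformly bounded on every $L^p$, and $S_jS_i=S_i$ for $i<j$.

Let $Y=\sum Y_i$ be a finite sum of independent centred random variables with $\mathbb EY^2\le v$. Rosenthal's inequality (see [6]) states that
$$\mathbb E|Y|^p\le C\Big(v^{p/2}+\sum\mathbb E|Y_i|^p\Big),\qquad 2\le p<\infty.\tag{2.2}$$
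If $|Y_i|\le b$, Bennett's inequality gives $\mathbb P(|Y|>t)\le2(ev/(bt))^{t/b}$. Suppose that $m\geq2$ and $|Y_i|\le\lambda/m$. Taking $b=t/m$ for $t\ge\lambda$ and integrating, we obtain
$$\mathbb E\big[Y^2\mathbf 1_{|Y|>\lambda}\big]\le C_m\lambda^2(v/\lambda^2)^m.\tag{2.3}$$

## 3. Main Results

The quantities studied in [7] are
$$\widetilde E_{\phi;n,p,s}:=\inf\Big\{t>0:\sup_{f\in V^p}E_{\phi;\Lambda(f,n,t),p}(f)\le 1/n\Big\},$$
$$\widetilde\varepsilon_{n,p,s}:=\inf\Big\{t>0:\sup_{f\in V^p}\varepsilon_{\Lambda(f,n,t),p}(f)\le 1/n\Big\}.$$
Clearly $\widetilde\varepsilon_{n,p,s}\le\widetilde E_{\phi;n,p,s}$. Define
$$\gamma:=\begin{cases}s-d,&1\le p\le2,\\[2pt] \max\Big\{\dfrac{2s}p-d,\ \dfrac{s-d}{p-1}\Big\},&2\le p<\infty,\\[6pt] 0,&p=\infty.\end{cases}$$
The first entry of the maximum exceeds the second by $(s-dp)(p-2)/(p(p-1))$. Hence $\gamma=2s/p-d$ for $2\le p\le s/d$.

**Theorem 3.1.** *Let $n\ge1$.*

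(i) *If $2\le p\le\infty$ and $\phi$ is admissible, then $\widetilde E_{\phi;n,p,s}\le Cn^{s+\gamma}$.*

(ii) *If $1\le p<2$, then $\widetilde\varepsilon_{n,p,s}\le Cn^{s+\gamma}$. If also $\phi$ is smoothly admissible, then $\widetilde E_{\phi;n,p,s}\le Cn^{s+\gamma+\delta}$ for every $\delta>0$.*

**Remark.** Three of the four examples in [7] are smoothly admissible.

- For the Gaussian, take $\psi=\phi$.
- For the squashing function $(1+e^{-y})^{-1}$, take $\psi(y)=\phi(y+1)-\phi(y)$.
- For $(1+|y|^2)^\alpha$ with $\alpha\notin\mathbb Z$, take an $l$-th difference in $t\geq1$ of $(t+|y|^2)^\alpha=t^\alpha\phi(y/\sqrt t)$, with $l$ large. It is a nonzero multiple of an average of $(t+|y|^2)^{\alpha-l}$.

The fourth example, the thin plate spline, is admissible. Following Rabut [13], take $\psi=\mu*\phi$, where $\mu$ is finitely supported and $\hat\mu(\eta)=|\eta|^{2q}+O(|\eta|^{2q+m})$. Since $\phi$ is a multiple of a fundamental solution of the $q$-th power of the Laplacian, Taylor's formula gives the decay in (2.1). Also $|\eta|^{2q}\hat\psi$ is a nonzero multiple of $\hat\mu$, so $\hat\psi(0)\ne0$. The function $\max(y,0)$ is admissible too, with a hat function as $\psi$.

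**Theorem 3.2.** *For all sufficiently large $n$, we have $\widetilde\varepsilon_{n,p,s}\ge cn^{s+\gamma}$ provided that*
$$d=1,\qquad\text{or}\qquad 1\le p\le\max\{2,s/d\},\qquad\text{or}\qquad p=\infty.\tag{3.1}$$
*In all other cases $\widetilde\varepsilon_{n,p,s}\ge cn^{s+\beta}$, where $\beta=\max\{2s/p-d,\ 1/(sp+2)\}>0$.*

Thus, under (3.1),
$$\widetilde\varepsilon_{n,p,s}\asymp n^{s+\gamma},$$
and every admissible activation function attains this order when $p\ge2$.

**Remark.** These theorems correct two statements of [7]. First, [7, Theorem 3.1] fails for $d<s$ and $p<\infty$. Its proof approximates a B-spline on $Q$ only, and then evaluates the approximant at points $nx-\mathbf k$ far outside $Q$. Secondly, [7, Theorem 3.2] fails for $p=\infty$. It is deduced from the case $p=1$, although the class $V^p$ changes with $p$.

Admissibility in Theorem 3.1 cannot be replaced by the condition of [7] that all derivatives of $\phi$ be nonzero at some point. The function $\exp(y_1+\dots+y_d)$ satisfies that condition but generates only univariate ridge functions, so the lower bound for $d=1$ applies to it.

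We do not know the exact order outside (3.1), nor whether the factor $n^\delta$ in Theorem 3.1(ii) can be removed. Some restriction such as (3.1) is necessary, because ridge functions of several variables can cancel one another more efficiently.

**Theorem 3.3.** *If $s=4$, $d=2$ and $16<p<\infty$, then $\widetilde\varepsilon_{n,p,s}\le Cn^{s+\gamma-\gamma^2/176}$.*

## 4. Proofs

Let $\mathcal F$ be the set of functions in the unit ball of $W^{1,p}(\mathbb R^s)$ that are supported in $B_2$. In what follows $\rho\ge1$, and $\nu=2^J$ with an integer $J\ge0$. We need five lemmas for Theorem 3.1.

**Lemma 4.1.** *Let $\beta\ge0$. Suppose that for all $f\in\mathcal F$, $\nu$ and $\rho$, there is a $\phi$-network $G$ with at most $C\nu^s(\nu\rho)^\beta$ neurons and $\|f-G\|_{L^p(B_\rho)}\le C/\nu$. Then $\widetilde E_{\phi;n,p,s}\le Cn^{s+\beta}$. The same holds for sums of ridge functions and $\widetilde\varepsilon_{n,p,s}$.*

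**Proof.** Let $0\ne f\in V^p$, let $x_0$ lie in its support, and put $r=\max\{\Delta(f),1/n\}\le2\sqrt s$. Then $\|f\|_{L^p(Q)}\le r$. This is trivial if $r\ge1$, and otherwise it follows by integrating $\partial_1f$ along segments parallel to the first axis.

Extend $f$ to $\tilde f$ on $\mathbb R^s$ by repeated even reflection, and set
$$f_0(x)=r^{s/p-1}\chi(x)\tilde f(x_0+rx).$$
Then $f_0\in C\mathcal F$, and $f(x)=r^{1-s/p}f_0((x-x_0)/r)$ on $Q$. Applying the hypothesis with $\rho=2\sqrt s/r$ and rescaling gives an error at most $C_1r/\nu$ in $L^p(Q)$, where $C_1\geq1$. Choose $\nu\in[C_1nr,2C_1nr)$. The error is then at most $1/n$, and the number of neurons is at most $Cr^sn^{s+\beta}\le\Lambda(f,n,Cn^{s+\beta})$. ∎

In the next three lemmas $\phi$ is admissible. Fix $\psi$ as in (2.1) with $m=s+d+2$, so that $\hat\psi\in C^{s+1}$. After a dilation we may assume that $\hat\psi\ne0$ on $B_2$. Put
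$$\omega(y)=(1+|y|)^{-d-1}\quad(y\in\mathbb R^d),\qquad \|u\|_*=\|(1+|x|)^{s+1}u\|_{L^2(\mathbb R^s)}.$$
Let $\Theta$ be the set of $d\times s$ matrices with orthonormal rows, and let $dU$ be its rotation invariant probability measure.

**Lemma 4.2.** *Let $u$ be real with $\|u\|_*<\infty$, and let $j\ge0$. There is a random triple $(a,U,b)\in\mathbb R\times\Theta\times\mathbb R^d$ such that $|a|\le C2^{js}\|u\|_*$ and, for every $x\in\mathbb R^s$,*
$$\mathbb E\big[a\,\psi(2^j(Ux-b))\big]=S_ju(x),$$
$$\mathbb E\big[a^2\omega(2^j(Ux-b))\big]\le C2^{js}\|u\|_*^2(1+|x|)^{-d}.$$

**Proof.** Write $\lambda=2^j$. Polar coordinates give, for integrable $Z$,
$$\int_{\mathbb R^s}Z(\xi)\,d\xi=c_*\int_\Theta\int_{\mathbb R^d}Z(U^T\eta)|\eta|^k\,d\eta\,dU.\tag{4.1}$$
Define $H$ on $\mathbb R^d$ by $\hat H(\eta)=(2\pi)^{-k}c_*|\eta|^k\chi(\eta)/\hat\psi(\eta)$. A smooth dyadic piece of $\hat H$ at $|\eta|\asymp2^{-l}$ contributes at most $C2^{-ls}(1+2^{-l}|y|)^{-s-1}$ to $|H(y)|$. Summing over $l$ gives $|H(y)|\le C(1+|y|)^{-s}$. Put
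$$g(U,b)=\int u(x)\,\lambda^sH(\lambda(b-Ux))\,dx .$$
Its Fourier transform in $b$ is $\lambda^k\hat H(\eta/\lambda)\hat u(U^T\eta)$. By (4.1), Fourier inversion and Plancherel's theorem,
$$S_ju(x)=\lambda^d\iint g(U,b)\psi(\lambda(Ux-b))\,db\,dU,\qquad \iint g^2\le C\lambda^k\|u\|_2^2 .$$

Let $\Gamma^2=\iint g(U,b)^2\omega(b)^{-1}db\,dU$. If $u$ is supported in $[0,1]^s$, then $|g(U,b)|\le C\|u\|_2|b|^{-s}$ for $|b|\ge2\sqrt s$. Since $2s-d-1>d$, we get $\Gamma\le C\lambda^{k/2}\|u\|_2$ in this case. Translating $u$ by $z$ translates $g(U,\cdot)$ by $Uz$. So in general, by the triangle and Cauchy–Schwarz inequalities,
$$\Gamma\le C\lambda^{k/2}\sum_{z\in\mathbb Z^s}(1+|z|)^{(d+1)/2}\|u\|_{L^2(z+[0,1]^s)}\le C\lambda^{k/2}\|u\|_* .$$

If $\Gamma=0$, take $a=0$. Otherwise draw $(U,b)$ from the probability density
$$\varrho(U,b)=\frac12\left(\frac{g(U,b)^2}{\Gamma^2\omega(b)}+\frac{\omega(b)}{\|\omega\|_1}\right),$$
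and put $a=\lambda^dg/\varrho$. The formula for the mean follows. Since $\varrho\ge c|g|/\Gamma$, we have $|a|\le C\lambda^d\Gamma\le C\lambda^s\|u\|_*$. Since $g^2/\varrho\le2\Gamma^2\omega(b)$,
$$\mathbb E\big[a^2\omega(\lambda(Ux-b))\big]\le2\Gamma^2\lambda^{2d}\iint\omega(b)\,\omega(\lambda(Ux-b))\,db\,dU\le C\Gamma^2\lambda^d\int_\Theta\omega(Ux)\,dU .$$
For a unit vector $e$, the set $\{U:|Ue|\le t\}$ has measure at most $Ct^d$. The last integral is therefore at most $C(1+|x|)^{-d}$. ∎

For $f\in\mathcal F$ and $p\ge2$, put $f_0=S_{-1}f$ and $f_j=(S_{j-1}-S_{j-2})f$ for $1\le j\le J$. We have
$$\|f-f(\cdot-y)\|_p\le |y|,\qquad \|f-f(\cdot-y)\|_*\le C|y|(1+|y|)^{s+1}.$$
Integrating these against the kernels of the $S_j$ gives
$$\Big\|f-\sum_{j=0}^JS_jf_j\Big\|_p=\|f-S_{J-1}f\|_p\le C/\nu,\qquad\|f_j\|_*\le C2^{-j}.\tag{4.2}$$

**Lemma 4.3.** *Let $2\le p<\infty$ and $f\in\mathcal F$. There is a $\phi$-network $G$ with at most $C\nu^s(J+1)^3\rho^\gamma$ neurons and $\|f-G\|_{L^p(B_\rho)}\le C/\nu$.*

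**Proof.** Let $N=\lceil\nu^s(J+1)^2\rho^\gamma\rceil$. Let $G_j$ be the average of $N$ independent copies of the random function $a\psi(2^j(Ux-b))$ that Lemma 4.2 provides for $f_j$. By (2.2), with $y=2^{js}/N$,
$$\mathbb E|S_jf_j(x)-G_j(x)|^p\le C2^{-jp}\Big(y^{p/2}(1+|x|)^{-dp/2}+y^{p-1}(1+|x|)^{-d}\Big).$$
Since $\gamma>0$, $\gamma\ge2s/p-d$ and $\gamma\ge k/(p-1)$, the two powers of $1+|x|$ have integrals over $B_\rho$ at most $C\rho^{\gamma p/2}$ and $C\rho^{\gamma(p-1)}$ respectively. Also $y\rho^\gamma\le1$ and $p-1\ge p/2$. Hence some realisation satisfies
$$\|S_jf_j-G_j\|_{L^p(B_\rho)}\le C2^{-j}(y\rho^\gamma)^{1/2}\le\frac{C\,2^{j(s/2-1)}}{\nu^{s/2}(J+1)}\le\frac C{\nu(J+1)},$$
where we used $s\ge2$. Take $G=\sum_{j=0}^JG_j$ and apply (4.2). ∎

**Lemma 4.4.** *Let $p=\infty$ and $f\in\mathcal F$. There is a $\phi$-network $G$ with at most $C\nu^s$ neurons and $|f-G|\le C/\nu$ on all of $\mathbb R^s$.*

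**Proof.** At each scale we sample, accept the small values of the error, and pass the large values on to finer scales. Let $m=6s$, let $K$ be a large constant, and put, for $0\le i<j$,
$$t_i=2^{-|i-J|/(2m)},\qquad N_i=\lceil K\nu^st_i\rceil,$$
$$A_i=2^{-i-s(i-J)_+},\qquad\lambda_{ij}=\nu^{-1}t_i2^{(i-j)/2}.$$
Since $s\ge2$,
$$2^{is}A_i\le\nu^{s-1}2^{-|i-J|},\qquad2^{is}A_i^2\le\nu^{s-2}4^{-(i-J)_+}.\tag{4.3}$$
Multiplying $f$ by a constant, we may assume that $\|f_j\|_*\le A_j/2$ for $j\le J$. Put $f_j=0$ for $j>J$.

Write $\psi=\sum_{l\ge1}\psi_l$, where $\psi_1=S_0\psi$ and $\psi_l=(S_{l-1}-S_{l-2})\psi$ for $l\geq2$. Then $\hat\psi_l$ is supported in $B_{2^l}$, and $|\psi_l|\le C2^{-l}\omega$ by (2.1).

For $i=0,\dots,2J$ in turn, we construct a network $G_i$ and functions $r_{ij}$, $j>i$, with
$$\|r_{ij}\|_*\le2^{i-j-1}A_j.\tag{4.4}$$
For every $j\ge0$, the function
$$u_j:=f_j+\sum_{i<j,\ i\le2J}r_{ij}$$
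depends only on the steps before $j$, and (4.4) gives $\|u_j\|_*\le A_j$.

At step $i$, take $N_i$ independent copies $(a_l,U_l,b_l)$ of the triple that Lemma 4.2 provides for $S_iu_i$. Put
$$G_i(x)=\frac1{N_i}\sum_la_l\psi(2^i(U_lx-b_l)),$$
$$e_{ij}(x)=\mathbb E\big[a\psi_{j-i}(2^i(Ux-b))\big]-\frac1{N_i}\sum_la_l\psi_{j-i}(2^i(U_lx-b_l)),$$
and $r_{ij}=e_{ij}\mathbf 1_{|e_{ij}|>\lambda_{ij}}$. Then $S_iu_i-G_i=\sum_{j>i}e_{ij}$, and the series converges absolutely in $L^\infty$. Also $S_je_{ij}=e_{ij}$, because $e_{ij}$ has spectrum in $B_{2^j}$.

For fixed $x$, $e_{ij}(x)$ is a sum of independent centred variables bounded by $C2^{i-j}2^{is}A_i/N_i$. By (4.3) this bound is at most $\lambda_{ij}/m$ when $K$ is large. By Lemma 4.2 and (4.3),
$$\lambda_{ij}^{-2}\,\mathbb Ee_{ij}(x)^2\le CK^{-1}t_i^{-3}\,2^{i-j}\,4^{-(i-J)_+}(1+|x|)^{-d}.$$
Apply (2.3) and integrate against $(1+|x|)^{2s+2}$; the integral converges since $dm>3s+2$. We obtain
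$$\mathbb E\|r_{ij}\|_*\le\frac CK\,2^{m(i-j)/2}\,\nu^{-1}2^{|i-J|-m(i-J)_+}\le\frac CK\,2^{m(i-j)/2}A_i\le\frac CK\,4^{i-j}A_j.$$
The last step uses $A_i\le2^{(s+1)(j-i)}A_j$ and $m/2\ge s+3$. Thus, for a large $K$ independent of $i$ and $J$,
$$\mathbb E\sum_{j>i}2^{j-i}\|r_{ij}\|_*/A_j\le\tfrac12 .$$
So some realisation satisfies (4.4) for all $j>i$. We fix it, which completes step $i$.

The network $G=\sum_{i\le2J}G_i$ has at most $C\sum_{i\le 2J} N_i\le C\nu^s$ neurons. Summing the identities for $S_iu_i-G_i$ gives
$$\sum_{j\le J}S_jf_j-G=\sum_{i\le2J}\sum_{j>i}S_j(e_{ij}-r_{ij})+\sum_{j>2J}S_ju_j .$$
The double sum is bounded by $C\sum\lambda_{ij}\le C/\nu$. For $j>2J$, the Cauchy–Schwarz inequality gives $\|S_ju_j\|_\infty\le C2^{js/2}A_j\le C2^{-j}$. The lemma follows from (4.2). ∎

**Lemma 4.5.** *Let $\phi$ be smoothly admissible, $\delta>0$ and $L\ge2$. There is a $\phi$-network $G$ on $\mathbb R^s$ with at most $CL^{k+\delta}$ neurons and $|\kappa-G|\le CL^{-s-1}$ on $B_L$.*

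**Proof.** With $w=\kappa-2^{-s}\kappa(\cdot/2)$ and a suitable $l_0\le C\log L$,
$$\kappa(x)=\sum_{0\le l<l_0}2^{-ls}w(2^{-l}x)+O(L^{-s-1}).$$
It is therefore enough to approximate $w$, at the cost of a factor $C\log L$ in the number of neurons. Now $\hat w$ is smooth and supported in $1/2\le|\xi|\le2$. After an even partition of unity and a permutation of the coordinates, we may assume that $|\xi_d|\ge c$ on its support.

Take $\psi\in C^m$ as in (2.1), with $m$ large and $\hat\psi\ne0$ on $B_2$. For $z\in\mathbb R^k$ put
$$U_zx=\Big(x_1,\dots,x_{d-1},\ x_d+\sum_{i=1}^kz_ix_{d+i}\Big).$$
The substitution $\xi=(\eta,\eta_dz)$ in the inversion formula gives
$$w(x)=\int_{\mathbb R^k}\int_{\mathbb R^d}a(z,b)\,\psi(U_zx-b)\,db\,dz,$$
where the Fourier transform of $a(z,\cdot)$ is $(2\pi)^{-k}|\eta_d|^k\hat w(\eta,\eta_dz)/\hat\psi(\eta)$. The function $a$ is smooth and has bounded support in $z$. It and each of its derivatives are $O((1+|b|)^{d+1-m})$.

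For $0<h\le1$, replace the integral by its Riemann sum over $(h/L)\mathbb Z^k\times h\mathbb Z^d$. If $|x|\le L$, the derivatives $(L^{-1}\partial_z)^\alpha\partial_b^{\alpha'}$ of the integrand of total order at most $m$ have bounded $L^1$ norms. By Poisson summation the error is $O(h^m)$, provided $m>s$. Discarding the nodes with $|b|>1/h$ adds an error $O(h^{m-2d-1})$ and leaves $O(L^kh^{-s-d})$ nodes. Take $h=L^{-\delta/(2s)}$ and $m$ sufficiently large. Since $s+d<2s$, the factor $\log L$ is absorbed. ∎

**Proof of Theorem 3.1.** Part (i) follows from Lemmas 4.1, 4.3 and 4.4, because $(J+1)^3\le C\nu^\gamma$ when $p<\infty$.

By [5, Theorem 1.2], every function in the unit ball of $W^{1,p}$ on a Euclidean ball lies within $CN^{-1/k}$, in $L^p$, of a sum of $N$ ridge functions. After extension, $Cn^k$ ridge functions therefore approximate any $f\in V^p$ within $1/n$. Since $\Lambda(f,n,t)\ge n^{-s}t$, the first claim of (ii) follows.

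For the second claim, let $f\in\mathcal F$, and let $c_l$ be its mean over $\nu^{-1}(l+[0,1]^s)$, $l\in\mathbb Z^s$. At most $C\nu^s$ of the $c_l$ are nonzero, and $\sum|c_l|\le C\nu^s$. Poisson summation gives $\sum_l\kappa(\cdot-l)=1$, so
$$\Big|f(x)-\sum_lc_l\kappa(\nu x-l)\Big|\le C\int\frac{\nu^s\,|f(x)-f(x+y)|}{(1+\nu|y|)^{s+2}}\,dy .$$
The right side has $L^p$ norm at most $C/\nu$. If $x\in B_\rho$ and $c_l\neq0$, then $|\nu x-l|\le L:=C\nu\rho$. Replacing $\kappa$ by the network of Lemma 4.5 adds at most $C\nu^s\rho^sL^{-s-1}\le C/\nu$ to the error in $L^p(B_\rho)$. The resulting network has at most $C\nu^s(\nu\rho)^{k+\delta}$ neurons, and Lemma 4.1 applies. ∎

We turn to the lower bounds. Fix $F=F_0*F_0$, where $F_0\ge0$ is smooth, radial, supported in $B_{1/2}$ and of integral $1$. Then $F$ is supported in $B_1$, and $0\le\hat F\le1$. We shall show that a sum $G=\sum_{j=1}^Ng_j(A_jx)$ of few ridge functions satisfies
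$$\|F-G\|_{L^p(B_{3M})}\ge c_0\tag{4.5}$$
for large integers $M$, with $c_0>0$ independent of $M$ and $G$.

Let $q$ be the exponent conjugate to $p$, and let $E_j$ be a $d$-dimensional subspace containing the rows of $A_j$. It suffices to find a bounded function $h$, supported in $B_{3M}$, with
$$\hat h=0\ \text{ on every }E_j,\qquad\int hF\ge c,\qquad\|h\|_q\le C.\tag{4.6}$$
Indeed, the first condition says that $h$ has integral zero over almost every translate of $E_j^\perp$. Hence $\int hG=0$, and Hölder's inequality gives (4.5).

**Lemma 4.6.** *For a sufficiently small $c>0$ and all large $M$, (4.5) holds in each of the following cases:*

(a) $1\le p\le2$ *and* $N\le cM^k$;

(b) $2<p<\infty$ *and* $N\le cM^{2s/p-d}$;

(c) $2<p<\infty$, $d=1$ *and* $N\le cM^{k/(p-1)}$.

**Proof.** We construct $\hat h$ as the product of an angular and a radial factor.

The real homogeneous polynomials of degree $M$ form a space of dimension $D=\binom{M+s-1}{s-1}$. Give it the inner product of $L^2(S^{s-1})$, with normalised measure. The polynomials that vanish on all the $E_j$ form a subspace of codimension at most $N\binom{M+d-1}{d-1}$. Let $(P_i)$ be an orthonormal basis of this subspace, and put $P=D^{-1}\sum P_i^2$. The same expression for an orthonormal basis of the whole space is rotation invariant, and so equals $1$ on the sphere. Therefore
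$$0\le P\le1\ \text{ on }S^{s-1},\qquad\theta:=\int_{S^{s-1}}(1-P)\le CNM^{-k}.$$
In all three cases $N\le cM^k$, so we may assume $\theta\le1/2$.

Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. Its Bernstein polynomial
$$T(t)=\sum_{i=0}^{2M}\zeta\Big(\frac i{2M}\Big)\binom{2M}it^i(1-t)^{2M-i}$$
is divisible by $t^M$. On $[0,1]$ it satisfies $|T^{(l)}|\le\|\zeta^{(l)}\|_\infty$ for all $l$, and it tends uniformly to $\zeta$. Define
$$\hat\Phi=\hat F\cdot T(1-\hat F),\qquad\hat h(\xi)=\hat\Phi(\xi)\,P(\xi/|\xi|).$$
The radial functions $\Phi$ stay in a bounded subset of the Schwartz space as $M$ varies.

By Newton's theorem on radial potentials, $1-\hat F=|\xi|^2\hat F_1$ with $F_1\in L^1$ supported in $B_1$. Hence
$$\hat h=P\,\hat F\,\hat F_1^{\,M}R(\hat F),$$
where $R$ is a polynomial of degree at most $M$. So $h$ is smooth and supported in $B_{2M+1}\subset B_{3M}$, and $\hat h$ vanishes on each $E_j$. In polar coordinates, for large $M$,
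$$\int hF=(1-\theta)(2\pi)^{-s}\int\hat F^2\,T(1-\hat F)\ge c,$$
because $\int\hat F^2\zeta(1-\hat F)>0$.

It remains to bound $\|h\|_q$. Since $|\hat h|\le\hat F$, both $\|h\|_2$ and $\|h\|_\infty$ are bounded, which settles (a).

For the other cases put $u=\Phi-h$. It suffices to bound $\|u\|_{L^q(B_{3M})}$. Plancherel's theorem gives $\|u\|_2^2\le C\theta\le CNM^{-k}$, and so
$$\|u\|_{L^q(B_{3M})}\le CM^{s/2-s/p}\|u\|_2\le C\big(NM^{d-2s/p}\big)^{1/2}.$$
This settles (b).

For (c), polar coordinates give
$$u(x)=\int_{S^{s-1}}(1-P(\sigma))\,w(\sigma\cdot x)\,d\sigma,$$
where $\hat w(r)$ is a constant multiple of $|r|^{s-1}\hat\Phi(re_1)$, $r\in\mathbb R$. We have $\|w\|_1\le C(\|\hat w\|_2+\|\hat w'\|_2)\le C$. Since $k=s-1$, it follows that $\|u\|_{L^1(B_{3M})}\le C\theta M^{s-1}\le CN$. Interpolating between $L^1$ and $L^2$,
$$\|u\|_{L^q(B_{3M})}^q\le CN^{2-q}(NM^{-k})^{q-1}=CNM^{-k/(p-1)}\le C.$$
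This settles (c). ∎

**Lemma 4.7.** *If $2<p<\infty$, $M$ is large and $N\le M^{1/(sp+2)}$, then (4.5) holds.*

**Proof.** We may assume $N\ge1$. Put $\tau=M^{1/(sp+2)}$ and $\eta=\tau^{-sp-1/2}$, so that $\eta M/\tau=\tau^{1/2}$. Choose unit vectors $v_j\perp E_j$. Let $Z$ be the union of the slabs $|v_j\cdot\xi|\le2\eta$, and define $F_Z$ by $\hat F_Z=\mathbf 1_Z\hat F$. We first show that
$$\|F_Z\|_q\le CN^s\eta^{1/p}\le C\tau^{-1/(2p)}.\tag{4.7}$$

The $2N$ hyperplanes bounding the slabs cut any cube into cells, and these can be triangulated with at most $CN^s$ simplices in all (see [11]). For instance, use the barycentric subdivision: a flag of faces is determined by $s$ hyperplanes and $s$ choices of side. The part of $Z$ in the cube is, up to a null set, a disjoint union of such simplices $\sigma$, each lying in one slab.

If $\sigma$ lies in the $j$-th slab, then $\mathbf 1_\sigma\hat F=\mathbf 1_\sigma\,\chi(v_j\cdot\xi/(2\eta))\hat F$. By Young's inequality on lines parallel to $v_j$, the inverse transform of $\chi(v_j\cdot\xi/(2\eta))\hat F$ has $L^q$ norm at most $C\eta^{1/p}$. The function $\mathbf 1_\sigma$ is a product of $s+1$ indicators of half-spaces, so by M. Riesz's theorem its norm as an $L^q$ multiplier is at most $C$. Summing over $\sigma$, letting the cube grow and using Fatou's lemma proves (4.7).

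Now put
$$h_0(x)=\chi(x/M)(F-F_Z)(x),\qquad\hat h(\xi)=\hat h_0(\xi)\prod_{j=1}^N\Big(1-\hat F\big(\tfrac M\tau(v_j\cdot\xi)e_1\big)\Big).$$
Each factor in the product lies in $[0,1]$ and is the transform of a finite measure supported in $B_{M/\tau}$. The $j$-th factor vanishes on $E_j$. Hence $h$ is bounded and supported in $B_{3M}$, and it satisfies the first condition of (4.6).

Let $Z'$ be the union of the slabs $|v_j\cdot\xi|\le\eta$. Outside $Z'$, the product differs from $1$ by at most $N\sup_{|t|\ge\tau^{1/2}}\hat F(te_1)$. The distance from $Z'$ to the complement of $Z$ is at least $\eta$, so
$$\|\hat h_0\|_{L^2(Z')}\le C\int_{|\xi|\ge\eta M}|\hat\chi(\xi)|\,d\xi .$$
Both bounds decrease faster than any power of $M$. So does $\|h-h_0\|_2$, and hence also $\|h-h_0\|_q$, because $h-h_0$ is supported in $B_{3M}$. Together with (4.7), this gives $\|h-F\|_q\to0$ as $M\to\infty$, uniformly in the $E_j$. The other two conditions of (4.6) follow. ∎

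**Proof of Theorem 3.2.** Put $\beta=\gamma$ if (3.1) holds, and otherwise let $\beta$ be as in the theorem. For $p<\infty$, Lemmas 4.6 and 4.7 show that (4.5) holds whenever $M$ is large and $N\le cM^\beta$. For $p=\infty$ the same is true with $c=1/2$, since then $G=0$.

Choose $c_1>0$ such that $f(x)=c_1a^{1-s/p}F(x/a)$ belongs to $V^p$ for all $0<a\le1$. Take $a=2/(c_0c_1n)$ and $M=\lfloor1/(3a)\rfloor$, so that $M\asymp n$ and $aB_{3M}\subset Q$. By (4.5) and scaling,
$$\varepsilon_{N,p}(f)\ge c_0c_1a=2/n\qquad\text{for }N\le cM^\beta.$$
Since $\Delta(f)\le2a$, every $t$ in the set defining $\widetilde\varepsilon_{n,p,s}$ satisfies
$$cM^\beta<\Lambda(f,n,t)\le Cn^{-s}t .$$
Hence $t\ge cn^{s+\beta}$. ∎

**Proof of Theorem 3.3.** Here $\gamma=2/(p-1)$. Identify $\mathbb R^4$ with the $2\times2$ matrices. In polar coordinates,
$$\kappa(x)=\int_{S^3}w(\sigma\cdot x)\,d\sigma,\qquad |w(t)|\le C(1+|t|)^{-2},$$
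with normalised measure on $S^3$. Let $a,b$ be independent and uniformly distributed on $S^1$. Put $Y(a,b)=w(a^Txb)$ and $W(x)=\mathbb EY$. Since $ab^T$ is a unit vector in $\mathbb R^4$, the average of $W$ over all rotations of $\mathbb R^4$ is $\kappa$. Moreover,
$$\mathbb E_b|Y|\le\frac C{1+|a^Tx|},\qquad\mathbb E_a|Y|\le\frac C{1+|xb|},\qquad\mathbb E|Y|\le\frac C{(1+|x|)^{1/2}}.\tag{4.8}$$
The third bound follows from the first, because $|a^Tx|\ge|a\cdot e||x|/\sqrt2$ for a unit vector $e$ depending on $x$. The same bounds hold with $Y^2$ in place of $|Y|$. In particular $W\in L^p(\mathbb R^4)$.

Take independent copies $a_1,\dots,a_N,b_1,\dots,b_N$, and form the Boolean sum of the two sampling rules, as in blending cubature:
$$G_0=\frac1N\sum_i\mathbb E_bY(a_i,b)+\frac1N\sum_j\mathbb E_aY(a,b_j)-\frac1{N^2}\sum_{i,j}Y(a_i,b_j).$$
This is a sum of $2N$ ridge functions, with arguments $a_i^Tx$ and $xb_j$. Also
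$$W-G_0=N^{-2}\sum_{i,j}Y_0(a_i,b_j),\qquad Y_0=(I-\mathbb E_a)(I-\mathbb E_b)Y.$$
The kernel $Y_0$ has mean zero in each variable, and its mixed norms are at most four times those of $Y$. Rosenthal's inequality for such double sums [6, Proposition 2.1 and (2.18)] gives
$$\mathbb E\Big|\sum_{i,j}Y_0(a_i,b_j)\Big|^p\le C\Big(N^p(\mathbb EY^2)^{p/2}+N^{1+p/2}\big[\mathbb E_a(\mathbb E_bY^2)^{p/2}+\mathbb E_b(\mathbb E_aY^2)^{p/2}\big]+N^2\mathbb E|Y|^p\Big).$$
Integrating over $B_L$, $L\geq1$, and using (4.8) and $p>16$, we get
$$\mathbb E\|W-G_0\|_{L^p(B_L)}^p\le C\big(N^{-p}+N^{1-3p/2}L^2+N^{2-2p}L^3\big).$$
For an integer $K\ge1$ and $N=\lceil KL^{3\gamma/4}\rceil$, the right side is at most $CK^{-p}$. By (2.2) and Jensen's inequality, some average of $K^2$ rotations of $W$ lies within $C/K$ of $\kappa$ in $L^p$. Hence there is a sum $G$ of at most $CK^3L^{3\gamma/4}$ continuous ridge functions with $\|\kappa-G\|_{L^p(B_L)}\le C/K$.

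Let $f\in\mathcal F$, and take $L=3\nu\rho$ and $K=\nu^5$. The function $f*\nu^4G(\nu\,\cdot)$ is a sum of at most $C\nu^{15}(\nu\rho)^{3\gamma/4}$ ridge functions. In $L^p(B_\rho)$ it lies within $C/\nu$ of $S_Jf$, and hence of $f$.

If $\nu\le(\nu\rho)^{\gamma/88}$, this construction uses at most $C\nu^4(\nu\rho)^{7\gamma/8}$ ridge functions. Otherwise we use Lemma 4.3 with the Gaussian, which needs at most
$$C\nu^4(J+1)^3\rho^\gamma\le C\nu^{4-\gamma/2}(\nu\rho)^\gamma\le C\nu^4(\nu\rho)^{\gamma-\gamma^2/176}$$
ridge functions. Thus Lemma 4.1 applies with $\beta=\gamma-\gamma^2/176$. ∎
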